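# Positive Dependence and the Harmonic Correction in Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magesh, Veeravalli, Roy and Jha detect Out-of-Distribution (OOD) inputs by applying the Benjamini–Hochberg procedure to the conformal p-values of $K$ scores, with thresholds divided by the harmonic sum $H_K$. We ask what correction is needed when the scores are positively dependent (PRDS). On average over calibration sets, none is needed: the conformal p-values are PRDS for every calibration size if and only if the scores are. Conditionally on the calibration set, a correction is unavoidable, and we determine its size. With $n$ calibration points, level $\alpha$ and confidence $1-\delta$, the worst-case relative excess in false alarm probability has order $\log(1+\sqrt x)$, where $x\asymp\log(1/\delta)\min\{1,K/(\alpha n)\}$. For many scores, a large calibration set and small $\alpha$, the factor $H_K$ is replaced by $(\kappa+o(1))\log\log(1/\delta)$. The constant $\kappa=\max_{B>1}(1-1/B)^2/\log B=0.407\ldots$ is best possible.

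## I. Introduction

A trained Machine Learning (ML) model offers many scores for recognizing unfamiliar inputs, and different scores respond to different inputs. Magesh et al. [1] combine $K$ such scores by converting each into a conformal p-value and applying the Benjamini–Hochberg (BH) procedure [2]. They divide its thresholds by $(1+\epsilon)H_K$, where $H_K=\sum_{j\le K}1/j$. The factor $1+\epsilon$ makes their false alarm guarantee hold for the calibration set at hand. The factor $H_K$ protects against arbitrary dependence [3], [4], and it exceeds 3 for the eleven scores in their ResNet experiments.

For exact p-values, $H_K$ can be dropped under positive regression dependence (PRDS) [3]. This option is set aside in [1], because the conformal p-values share both an input and a calibration set. Yet scores designed to respond to the same anomalies may well be positively dependent. Does conformal calibration destroy this dependence, and if not, what should replace $H_K$?

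The PRDS results that we know for conformal p-values concern one score evaluated at several inputs. Bates et al. [5] proved the property for independent inputs, Marandon et al. [6] extended it to exchangeable scores, and Deng and Fu [7] treated randomized tie-breaking. The property can fail once calibration points are weighted [8]. Merging rules valid under arbitrary dependence [9] apply to several scores, but take no advantage of positive dependence.

Conditional guarantees are a separate matter. For one score they follow from a Beta law [10], while other marginally valid conformal methods can lack them altogether [11]. We are not aware of an earlier conditional analysis of the uncorrected test with several scores.

### Contributions

1. We show that conformal calibration preserves PRDS across scores and across inputs. This extends the theorem of [5] from one score to any number (Theorem 1).
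2. We give explicit conditional false alarm bounds under PRDS that stay bounded as $K\to\infty$ (Theorem 2).
3. We prove that these bounds have the optimal order in $n$, $K$, $\alpha$ and $\delta$ (Theorem 3).
4. We find the exact leading constant in the logarithmic regime (Theorem 4).

## II. Problem Statement and Dependence Modelling

A fixed ML model maps an input to a score vector $T=(T^1,\ldots,T^K)$, with large values suggesting OOD. For in-distribution inputs, $T$ has law $\mathrm P$ with continuous marginals $\mathrm P^1,\ldots,\mathrm P^K$. The calibration set $\mathcal T_{\rm cal}$ consists of $n$ independent draws $T_1,\ldots,T_n$ from $\mathrm P$. An independent test input has ranks and conformal p-values
$$R^i=1+|\{j:T^i_j\ge T^i_{\rm test}\}|,\qquad \hat Q^i=\frac{R^i}{n+1}.$$
Order the p-values increasingly. For $\alpha\in(0,1)$, let
$$M=\max\{j:\hat Q^{(j)}\le\alpha j/K\},\qquad \max\emptyset=0.$$
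The *uncorrected test* declares OOD if $M\ge1$. Algorithm 1 of [1] is this test run at level $\alpha/((1+\epsilon)H_K)$.

We write $\mathrm P_0$ for probability over an in-distribution test input, given $\mathcal T_{\rm cal}$. The conditional false alarm probability is $\mathrm{P_F}=\mathrm P_0(M\ge1)$.

A random vector is *PRDS on $i$* if its conditional law, given that coordinate $i$ equals $t$, is stochastically nondecreasing in $t$ outside a null set. That is, the conditional probability of every increasing Borel set is nondecreasing in $t$. It is *PRDS* if this holds for all $i$. Gaussian vectors with nonnegative correlations are examples [3].

Let $U^i$ be the exact p-value of $T^i$. Then $T$ is PRDS if and only if $U$ is. If $U^i_{(r)}$ is the $r$th smallest calibration value of $U^i$, then almost surely $R^i\le r$ is equivalent to $U^i_{\rm test}<U^i_{(r)}$. We usually omit the subscript "test".

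The quantity to be determined is
$$q=\inf\{t:\ \Pr(\mathrm{P_F}>t)\le\delta\text{ for every PRDS law }\mathrm P\text{ on }\mathbb R^K\},\qquad\delta\in(0,1).$$
The ratio $q/\alpha$ plays the role of $(1+\epsilon)H_K$. Our results use the notation
$$\nu=\alpha(n+1),\qquad a=\max\{1,\lfloor\nu/K\rfloor\},\qquad \ell=\log(4/\delta),\qquad x=\ell/a,$$
and $G(y)=1+\sqrt{2y}+y$. Since $G(y)\le e^{\sqrt{2y}}$,
$$G(y)-1-\log G(y)\ge y.\tag{1}$$

## III. False Alarm Control under Positive Dependence

### A. Motivation for a conditional analysis

Consider the following *two-component law*. With probability $1/2$, all coordinates of $U$ equal one uniform variable. Otherwise they are independent and uniform. Given $U^i=u$, the components remain equally likely and each is stochastically nondecreasing in $u$. The law is therefore PRDS.

Fix $\alpha$ and let $n\to\infty$ with $K=\nu$. A test input from the first component is flagged if its common value is below $\min_iU^i_{(K)}$. This minimum tends to $\alpha$, by Hoeffding's inequality and a union bound.

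An input from the second component is flagged if some rank equals 1, which has probability at least $1-\exp(-\sum_iU^i_{(1)})$. Let $g$ be the smallest value among calibration points from the first component. The conditional law of large numbers gives
$$\sum_iU^i_{(1)}=2\alpha(1-e^{-ng/2})+o_p(1),$$
and $ng/2$ is asymptotically standard exponential. Hence $\mathrm{P_F}$ has a lower bound converging in law to
$$\frac\alpha2+\frac{1-e^{-2\alpha V}}2,\qquad V\text{ uniform on }[0,1].$$
At $\alpha=0.1$, at least one calibration set in ten has $\mathrm{P_F}>0.13$ for all large $n$. Marginal and conditional control must therefore be studied separately.

### B. Positive dependence of the conformal p-values

**Theorem 1.** *(a) Consider finitely many test inputs, independent of one another and of $\mathcal T_{\rm cal}$. Suppose that $\mathrm P$ is PRDS on $i$. Suppose also that the score vector of one test input is PRDS on $i$ and has $i$th marginal $\mathrm P^i$. Then the array of all conformal p-values is PRDS on the $i$th p-value of that input.*

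*(b) If the vector $\hat Q$ of one in-distribution input is PRDS on $i$ for infinitely many $n$, then $\mathrm P$ is PRDS on $i$.*

The proof, given in the Appendix, extends the rank-exchange idea of [5], [6] to vectors. The other test inputs in (a) may have any distribution. By [3, Theorem 1.2], BH on the whole array controls the false discovery rate without correction whenever each true null satisfies (a). In particular,
$$\mathrm E[\mathrm{P_F}]\le\alpha\quad\text{for every PRDS law and all }n,K.$$

### C. Theoretical guarantees

Let $\rho=\lfloor\nu M/K\rfloor$ be the rank threshold selected by the test. It is a nonincreasing function of the test vector $U$, and the test declares OOD exactly when $\rho\ge a$. In that case at least $M\ge\rho K/\nu$ ranks are at most $\rho$, so
$$1\le\frac\nu K\sum_{i=1}^K\frac{\mathbf 1\{R^i\le\rho\}}{\rho}.\tag{2}$$
We treat large and small $\rho$ separately. The standard facts (P1)–(P4) are stated in Appendix A.

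**Lemma 1.** *Let $\mathrm P$ be PRDS, let $w\ge1$ be an integer and let $z>0$. With probability at least $1-e^{1-z}$,*
$$\mathrm P_0(\rho\ge w)\le\alpha\,G(z/w).$$

*Proof.* Since $\rho\le n$, we may assume $w\le n$. Put $W_i=\max_{w\le r\le n}(n+1)U^i_{(r)}/r$. If $\rho\ge w$ and $R^i\le\rho$, then $U^i\le W_i\rho/(n+1)$. Apply (2), and then (P1) conditionally on $\mathcal T_{\rm cal}$ with $f=\max\{\rho,w\}$. This gives $\mathrm P_0(\rho\ge w)\le\alpha\overline W$, where $\overline W=K^{-1}\sum_iW_i$. By Jensen's inequality and (P3), $\mathrm E\,e^{\lambda(\overline W-G(z/w))}\le e^{1-z}$ for some $\lambda>0$. Markov's inequality completes the proof. ∎

The next lemma makes no dependence assumption. It combines Hommel's harmonic count [4] with a leave-one-out argument. See [12] for a related conversion of leave-one-out bounds into tail bounds.

**Lemma 2.** *Let $w\ge a$, $z>0$ and $\nu'=\nu(1+\log(w/a))$. With probability at least $1-e^{-z}$,*
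$$\mathrm P_0(a\le\rho\le w)\le\frac{\nu'}n\,G(z/\nu').$$

*Proof.* Hold $\nu$, $a$ and $w$ fixed. For a sample $C$ of any size, let $\mathcal R(C)$ be the set of score vectors whose ranks against $C$ satisfy
$$\frac\nu K\sum_i\frac{\mathbf 1\{R^i\le w\}}{\max\{R^i,a\}}\ge1.\tag{3}$$
This set shrinks as $C$ grows. By (2), $\mathcal R(\mathcal T_{\rm cal})$ contains the event to be bounded.

Rank each point of a sample against the remaining points. In each coordinate these ranks are almost surely distinct. The left side of (3) therefore sums over the sample to at most $\nu\sum_{r\le w}1/\max\{r,a\}\le\nu'$. Thus at most $\nu'$ points satisfy (3).

Let $t=\nu'G(z/\nu')/n$, which we may assume is below 1. Put $F_j=\mathrm P(\mathcal R(T_1,\ldots,T_j))$ and $p_j=\Pr(F_j>t)$. Exchangeability and $F_j\le F_{j-1}$ give
$$(1-\nu'/j)\,p_j\le\Pr\big(F_j>t,\ T_j\notin\mathcal R(T_1,\ldots,T_{j-1})\big)\le(1-t)\,p_{j-1}.$$
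For $j\ge\nu'/t$ this implies $p_j\le e^{\nu'/j-t}p_{j-1}$. For smaller $j$ we use $p_j\le p_{j-1}$. Consequently, by (1),
$$\log p_n\le\int_{\nu'/t}^n\Big(\frac{\nu'}s-t\Big)ds=-\nu'\Big(\frac{nt}{\nu'}-1-\log\frac{nt}{\nu'}\Big)\le-z.\qquad∎$$

**Theorem 2.** *For all $n,K,\alpha,\delta$,*
$$q\le\alpha\big(1+\sqrt{2x}+x\big).\tag{4}$$
*If $x\ge1$ and $h=1+\log x$, then also*
$$q\le\alpha\Big[2+\sqrt2+\Big(1+\frac1n\Big)\Big(h+\sqrt{2h\ell/\nu}+\ell/\nu\Big)\Big].\tag{5}$$

*Proof.* Take $z=\ell$. Lemma 1 with $w=a$ gives (4). For (5), add Lemma 1 with $w=\lceil\ell\rceil$ to Lemma 2 with $w=\ell$. The total failure probability is at most $(e+1)e^{-\ell}\le\delta$. ∎

For example, take $n=5000$ and $K=11$ as in [1], and $\delta=0.1$. At $\alpha=0.059$ we have $a=26$, and (4) gives $q<0.1$. For the same target, the level used by Algorithm 1 of [1] is below $0.1/H_{11}<0.034$ for every $\epsilon$.

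## IV. Worst-Case Evaluation

We now show that Theorem 2 has the right order, and then sharpen its leading constant. Both proofs are in the Appendix.

**Theorem 3.** *There are absolute constants $c,C,\ell_0>0$ such that, for all $K$, $\alpha\le1/4$ and $\ell_0\le\ell\le\nu$,*
$$c\min\{1,\alpha\log(1+\sqrt x)\}\le q-\alpha\le C\min\{1,\alpha\log(1+\sqrt x)\}.$$

**Theorem 4.** *Let $\kappa=\max_{B>1}(1-1/B)^2/\log B=0.407\ldots$. As $x\to\infty$, uniformly in the other parameters,*
$$q\ge1-\exp\{-(\kappa-o(1))\,\alpha\log x\}\qquad\text{if }\ell\le\nu,\tag{6}$$
$$q\le(\kappa+o(1))\,\alpha\log x\qquad\text{if }\ell^2\le\nu.\tag{7}$$
*In particular, $q\sim\kappa\alpha\log x$ if $\ell^2\le\nu$ and $\alpha\log x\to0$.*

Within the stated parameter ranges, these results have three consequences.

1. **Calibration size for a negligible correction:** For small $\epsilon$, the guarantee $q\le(1+\epsilon)\alpha$ requires $n$ of order $K\log(1/\delta)/(\alpha\epsilon^2)$, and this order suffices.

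2. **Correction for many scores:** If $K\ge\nu$, then $x=\ell$, and the worst-case inflation is $(\kappa+o(1))\log\log(1/\delta)$. It does not grow with $K$, and it persists when $n$ and $K$ grow together.

3. **Effect of flooring the ranks:** If each $R^i$ is replaced by $\max\{R^i,w\}$, the test declares OOD exactly when $\rho\ge w$. By Lemma 1, an integer $w\ge4\ell/\epsilon^2$ gives inflation at most $1+\epsilon$ for every $K$, when $\epsilon\le1$. The cost is that an alarm needs at least $wK/\nu$ scores to agree.

## V. Conclusion

A shared calibration set preserves positive regression dependence among scores, so marginal false alarm control needs no harmonic correction. Conditional control does need a correction, because one fluctuation of the calibration set can loosen all the thresholds together. We determined its order, and its leading constant in the logarithmic regime.

PRDS remains an assumption on the scores, and we have not checked it for particular networks. The sharp constant for small $x$ is also left open.

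## Appendix

### A. Preliminaries

**(P1)** If $U$ is PRDS on $i$, $U^i$ is uniform, $f>0$ is nonincreasing and $c\ge0$, then $\mathrm E[\mathbf 1\{U^i\le cf(U)\}/f(U)]\le c$ [3], [13].

**(P2)** Let $Y_1,\ldots,Y_J$ be independent, with $\Pr(Y_i\le y)=v_iy$ on $[0,1]$, and let $J\gamma\le1$. The *Simes event with step $\gamma$* is the event that, for some $s\ge1$, at least $s$ of the variables are at most $s\gamma$. It has probability $\gamma\sum_iv_i$ (cf. [14]). Indeed, its indicator is $\sum_i\mathbf 1\{Y_i\le\gamma M_i\}/M_i$, where $M_i$ is the largest such $s$ after $Y_i$ is replaced by 0.

**(P3)** Let $\Gamma_r$ be the arrival times of a unit Poisson process, and let $V_{(r)}$ be the order statistics of $n$ independent uniforms. Each of the sequences $Z_r=\Gamma_r/r$ and $Z_r=(n+1)V_{(r)}/r$ is a reverse martingale with mean 1 and variance at most $1/r$. Both satisfy
$$\mathrm Ee^{\lambda Z_w}\le(1-\lambda/w)^{-w},\qquad 0\le\lambda<w.\tag{8}$$
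For the second sequence, apply Jensen's inequality to $\mathrm E[\Gamma_w\mid\Gamma_w/\Gamma_{n+1}]$, which has the law of $(n+1)V_{(w)}$.

Doob's $L^p$ inequality for $e^{\lambda Z_r/p}$, with $p\to\infty$, gives (8) for $\sup_{r\ge w}Z_r$ with an extra factor $e$. Taking $\lambda=w(1-1/G(z/w))$ and using (1),
$$\mathrm E\exp\Big\{\lambda\Big(\sup_{r\ge w}Z_r-G(z/w)\Big)\Big\}\le e^{1-z}.$$

**(P4)** Let $f_1,\ldots,f_K\ge0$ be functions of independent random elements, each of which enters at most $\Delta\ge1$ of the functions. Then $\mathrm E\prod_if_i^{1/\Delta}\le\prod_i(\mathrm Ef_i)^{1/\Delta}$ [15].

### B. Proof of Theorem 1

(a) Let $\mathsf L_t$ and $\mathsf L'_t$ be the conditional laws of a calibration vector and of the distinguished test vector, given that the $i$th score is $t$. The $i$th scores of these $n+1$ vectors are i.i.d. and continuous. Their ordered values $V_1>\cdots>V_{n+1}$ are therefore independent of the test rank $R^i$.

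Given $V$ and $R^i=r$, the vectors are independent. The test vector has law $\mathsf L'_{V_r}$, and the sorted calibration vectors have laws $\mathsf L_{V_j}$, $j\ne r$. Passing from $r$ to $r+1$ changes two laws:

- The test law decreases stochastically, from $\mathsf L'_{V_r}$ to $\mathsf L'_{V_{r+1}}$.
- One calibration law increases stochastically, from $\mathsf L_{V_{r+1}}$ to $\mathsf L_{V_r}$.

Every conformal p-value is nonincreasing in the test scores and nondecreasing in the calibration scores. Hence $\Pr(\hat Q\in D\mid V,R^i=r)$ is nondecreasing in $r$ for each increasing set $D$. Integrating over $V$ proves (a).

(b) Let $h$ be continuous and nondecreasing on $[0,1]^K$. Since $\hat Q^i$ is uniform on its grid, PRDS makes the linear interpolation of $u\mapsto\mathrm E[h(\hat Q)\mathbf 1\{\hat Q^i\le u\}]$ along that grid convex. Since $\hat Q\to U$ almost surely, the limit $u\mapsto\mathrm E[h(U)\mathbf 1\{U^i\le u\}]$ is convex. Thus $\mathrm E[h(U)\mid U^i=u]$ is nondecreasing outside a null set. Apply this to a countable uniformly dense family of such functions $h$, which determines the stochastic order. ∎

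### C. Proof of Theorem 3

The upper bound follows from (4) when $x\le1$ and from (5) otherwise. We will prove
$$q\ge\alpha\big(1+\tfrac1{32}\min\{1,\sqrt x\}\big).\tag{9}$$
This gives the lower bound for $x$ below any fixed constant. For large $x$, (6) gives $q\ge\frac12\min\{1,y\}$ with $y=0.4\,\alpha\log x\ge4\alpha$. Since $\alpha\le1/4$, it follows that $q-\alpha\ge\frac14\min\{1,y\}$.

*Construction.* Fix a large integer $b_0$, and then $\ell_0$ much larger than $b_0$. Let $j$ be the least integer with $\nu j/K\ge b_0$, and put
$$b=\lfloor\nu j/K\rfloor,\quad J=\lfloor K/j\rfloor,\quad\beta=\frac b{n+1},\quad\theta=\tfrac14\min\{1,\sqrt{\ell/b}\}.$$
If $j=1$, then $b=a$. Otherwise $\nu j/K<2b_0$ and $\theta=1/4$. In both cases $\theta\ge\frac14\min\{1,\sqrt x\}$ and $J\beta\le\alpha$.

Take the two-component law of Section III-A on $J$ coordinates. Copy each coordinate at least $j$ times to obtain $K$ scores. The test declares OOD whenever, for some $s\ge1$, at least $s$ of the $J$ coordinates have rank at most $sb$.

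*Change of measure.* Put $\tau=(1+\theta)\beta<1/2$ and $\eta=2\theta/(1+\theta)$. Define $\widetilde{\mathrm P}$ by changing the density of the common value in the first component to $1-\eta$ on $[0,\tau]$ and to $1+2\eta\tau$ on $[1/2,1]$. Its $\chi^2$ divergence from $\mathrm P$ is at most $\eta^2\tau/2+\eta^2\tau^2\le\eta^2\tau$. By Cauchy–Schwarz, every calibration event $E$ satisfies
$$\mathrm P^{\otimes n}(E)\ge\widetilde{\mathrm P}^{\otimes n}(E)^2e^{-4\theta^2b}\ge\widetilde{\mathrm P}^{\otimes n}(E)^2e^{-\ell/4}.\tag{10}$$

Now draw the calibration set from $\widetilde{\mathrm P}$, keeping the test law $\mathrm P$. The marginal distribution function $\widetilde F$ satisfies $\widetilde F(u)\le u$, and $\widetilde F(u)=u/(1+\theta)$ on $[0,\tau]$. Define
$$Z^i_r=\frac{(n+1)\widetilde F(U^i_{(r)})}r,\qquad v_i=\min\Big\{1,\min_{r\ge b}Z^i_r\Big\},\qquad v_0=\min\Big\{1,\min_{i\le J}Z^i_{Jb}\Big\}.$$
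Then $U^i_{(sb)}\ge v_is\beta$ for all $s\le J$, and $U^i_{(b)}\ge(1+\theta)v_i\beta$. By (P3) and Doob's $L^2$ inequality, $\mathrm E(1-v_i)\le2/\sqrt b$. Also $\mathrm E(1-v_0)\le(\sum_i\operatorname{Var}Z^i_{Jb})^{1/2}\le1/\sqrt b$.

*False alarms.* A test input from the first component is flagged with probability at least $J\beta v_0$. For the second component, put $Y_i=U^i/v_i$. Up to null sets, the input is flagged on the Simes event with step $\beta$.

It is also flagged on the event $E_i$ that $\beta<Y_i<(1+\theta)\beta$ and the other $J-1$ variables avoid the Simes event with step $2\beta$. The events $E_i$ are disjoint. They are also disjoint from the Simes event with step $\beta$, because $s\le2(s-1)$ for $s\ge2$. By (P2) and $2J\beta\le1/2$, the event $E_i$ has probability at least $\theta\beta v_i/2$.

With $\bar v=J^{-1}\sum_{i=1}^Jv_i$, we obtain
$$\mathrm{P_F}\ge\frac{J\beta}2\big[v_0+(1+\theta/2)\bar v\big]\ge J\beta\big[1+\theta/4-(1-\bar v)-(1-v_0)\big].$$
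By Markov's inequality, with $\widetilde{\mathrm P}^{\otimes n}$-probability at least $1/2$,
$$\mathrm{P_F}\ge\alpha\Big(1-\frac1b\Big)\frac{Jj}K\Big(1+\frac\theta4-\frac6{\sqrt b}\Big).$$
Here $\theta\sqrt b\ge\sqrt{b_0}/4$. Moreover, either $Jj=K$, or $\theta=1/4$ and $Jj/K\ge1-2b_0/\ell_0$. Our choice of constants therefore makes the right side exceed $\alpha(1+\theta/8)$. By (10), this event has $\mathrm P^{\otimes n}$-probability at least $e^{-\ell/4}/4>\delta$, which proves (9). ∎

### D. Proof of Theorem 4: lower bound

We use a time-varying version of the shock model of Marshall and Olkin [16]. Block shocks produce false alarms at many scales, as in Hommel's example [4]. A rare global shock makes the law PRDS.

*Construction.* Let $B$ attain $\kappa$, and fix $\eta>0$. Set
$$b=a\log x,\qquad S=\lfloor\log_B(x/\log^3x)\rfloor,\qquad d=B^Sb/n.$$
For $1\le s\le S$, set
$$\pi_s=(1-1/B)B^{s-S},\qquad\mu_s=\frac{B^sb}{1-1/B},\qquad j_s=\lceil(1+\eta)^2\mu_sK/\nu\rceil.$$
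Since $a\ge\nu/(2K)$ and $B^Sb\le\nu/\log^2x$, we have $j_s\to\infty$ and $j_s/K\to0$, uniformly in $s$. For each $s$, partition the coordinates into
$$\lfloor K/j_s\rfloor=(1-o(1))\frac{\nu}{(1+\eta)^2\mu_s}$$
blocks of size at least $j_s$, called $s$-blocks.

Each $s$-block receives Poisson shocks at rate $\pi_s$ from time $(s-1)d$ onward. Global shocks hit all coordinates, and have rate $1-\sum_{s:(s-1)d<t}\pi_s>0$ at time $t$. All these processes are independent. Let $X^i$ be the first time that coordinate $i$ is hit, and let $T^i=-X^i$. Each $X^i$ is standard exponential.

*The law is PRDS.* Take one copy of the shock process. Take also an independent label $\sigma$, equal to $s$ with probability $\pi_s$ and to $\infty$ otherwise. The conditional law given $X^i=u$ is obtained in two steps:

1. Delete all shocks that hit $i$ up to time $u$.
2. Insert a shock at time $u$. It hits the $\sigma$-block containing $i$ if $u>(\sigma-1)d$, and is global otherwise.

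As $u$ increases, more shocks are deleted, the inserted shock comes later, and its set can only shrink. Every hitting time is thus nondecreasing in $u$. Hence $X$ and $T$ are PRDS.

*Unfavourable calibration sets.* Condition on the event that no calibration point has a global shock before time $Sd$. This event has probability at least $e^{-nSd}=e^{-o(\ell)}$, and it is independent of the block shocks. The number $N_{i,s}$ of calibration points with $X^i\le sd$ is then bounded by a Poisson variable of mean at most $nd\sum_{r\le s}B^{r-S}\le\mu_s$.

Call an $s$-block *good* if at least a fraction $1/(1+\eta)$ of its coordinates satisfy $1+N_{i,s}\le(1+\eta)\mu_s$. Since $\mu_s\to\infty$, Chebyshev's and Markov's inequalities show that each block is good with probability $1-o(1)$, uniformly.

Suppose that the test input has a shock on a good $s$-block during $((s-1)d,sd]$. Then at least $(1+\eta)\mu_sK/\nu$ of its ranks are at most $(1+\eta)\mu_s$, so it is flagged. Therefore
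$$-\log(1-\mathrm{P_F})\ge\sum_{s=1}^Sd\pi_s\cdot\#\{\text{good }s\text{-blocks}\}.$$
We have $d\pi_s=(1-1/B)^2\mu_s/n$. If all blocks were good, the sum would be at least $(\kappa-o(1))(1+\eta)^{-2}\alpha\log x$. By Markov's inequality, only an $o(1)$ fraction of it is lost, with conditional probability at least $1/2$. Since $e^{-o(\ell)}/2>\delta$ and $\eta$ is arbitrary, (6) follows. ∎

### E. Proof of Theorem 4: upper bound

The constant $\kappa$ comes from a deterministic inequality, in which $|\cdot|$ denotes Lebesgue measure.

**Lemma 3.** *Let $L\ge1$, let $m:[0,L]\to[0,1]$ be nondecreasing, and put $A(u)=\int_0^um$. Then*
$$\int_0^1\sup_{u\le L}\frac{|\{t\le u:m(t)>\xi\}|}{\max\{1,A(u)\}}\,d\xi\le2+\kappa\log L.$$

*Proof.* We first prove a discrete statement. Let $0<y_0<\cdots<y_N$ and $0<c_1\le\cdots\le c_{N+1}=L$. Put $Y(h)=y_s$ on $[c_s,c_{s+1})$, and
$$\varphi(c)=\max_{c\le u\le L}\frac1u\int_c^u\frac{dh}{Y(h)}.$$
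We claim that
$$\sum_{s=1}^N(y_s-y_{s-1})\varphi(c_s)\le\frac\kappa2\Big(\log\frac{y_N}{y_0}+\log\frac L{c_1}\Big).\tag{11}$$

We use induction on $N$, the case $N=0$ being trivial. Let $u_s$ attain $\varphi(c_s)$.

Suppose first that $c_2<u_1$. We may take $u_2\ge u_1$, because the objective for $c_2$ equals that for $c_1$ minus a nonnegative multiple of $1/u$. With all $u_s$ held fixed, the sum is affine in $c_2$ on $[c_1,\min\{u_1,c_3\}]$. Move $c_2$ to an endpoint without decreasing the sum. If it meets another of $c_1,\ldots,c_N$, then after reoptimizing the $u_s$ two terms merge, and the induction hypothesis applies. Otherwise $c_2=u_1$.

We may thus assume $u_1\le c_2$. The first term is then
$$\Big(1-\frac{y_0}{y_1}\Big)\Big(1-\frac{c_1}{u_1}\Big)\le\frac12\Big(1-\frac{y_0}{y_1}\Big)^2+\frac12\Big(1-\frac{c_1}{c_2}\Big)^2\le\frac\kappa2\Big(\log\frac{y_1}{y_0}+\log\frac{c_2}{c_1}\Big).$$
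The induction hypothesis bounds the remaining terms, which proves (11).

For the lemma, round $m$ up to multiples of $1/p$. The numerator does not decrease, and the denominator grows by a factor of at most $1+L/p$. Letting $p\to\infty$, it suffices to treat step functions.

Levels $\xi\le1/L$ contribute at most 1. Times $t$ with $A(t)\le1$ also contribute at most 1. On the remaining times, if there are any, substitute $h=A(t)$. The values of $m$ there satisfy $1/L<y_1<\cdots<y_N\le1$, and $dt=dh/Y(h)$. What remains is at most the left side of (11) with $y_0=1/L$ and $c_1=1$. ∎

We now prove (7). Let $\mathrm P$ be PRDS, and set
$$w=\lceil a\log x\rceil,\qquad\ell'=\lceil\ell\rceil,\qquad u^*=\frac{10\ell'}{n+1},\qquad\Delta=\frac{Ku^*}\alpha.$$
For large $x$ we have $u^*\le1$ and $\Delta\ge5x\ge1$. Let $D$ be the set of vectors $U$ with at most $\Delta$ coordinates in $[0,u^*]$. This set is increasing and does not depend on the calibration data.

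*Step 1: negligible contributions.* Markov's inequality gives $\mathrm P_0(U\notin D)\le\alpha$. By Lemmas 1 and 2 with $z=2\ell$, the events $\rho\ge\ell'$ and $a\le\rho\le w$ contribute $O(\alpha\log\log x)$ to $\mathrm{P_F}$, except with probability $O(e^{-2\ell})$.

On the remaining event $\{U\in D,\ w\le\rho\le\ell'\}$, apply (2). The terms with $U^i>u^*$ contribute at most $(\nu/K)\sum_i(U^i_{(\ell')}-u^*)_+$. By (8) and $y_+\le e^{y/2}$, this quantity has mean at most $\alpha2^{\ell'}e^{-5\ell'}$. It is therefore at most $\alpha$, except with probability $e^{-2\ell}$.

*Step 2: the main contribution.* Define
$$m_i(u)=\Pr(U\in D\mid U^i=u),\qquad A_i(u)=n\int_0^um_i.$$
By PRDS, $m_i$ may be taken nondecreasing. Let $N_i(u)$ count the calibration points in $D\cap\{U^i\le u\}$, and put
$$W_i=\max\Big\{1,\ \sup_{u\le u^*}\frac{A_i(u)}{\max\{w,1+N_i(u)\}}\Big\}.$$

Fix the calibration set. The function $f(U)=\mathbf 1\{U\in D\}/\max\{\rho,w\}$ is nondecreasing. If $U^i\le u^*$, $R^i\le\rho$ and $\rho\ge w$, then $1+N_i(U^i)\le\rho$, and hence $f(U)\max\{w,A_i(U^i)\}\le W_i$.

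Let $f_i(u,\xi)$ be the upper $\xi$-quantile of $f(U)$ given $U^i=u$. It is nondecreasing in $u$ by PRDS, and it is positive exactly when $\xi<m_i(u)$. The remaining part of the $i$th term of (2) has expectation at most
$$\int_0^1\!\!\int_0^{u^*}f_i(u,\xi)\,\mathbf 1\big\{f_i(u,\xi)\max\{w,A_i(u)\}\le W_i\big\}\,du\,d\xi.$$
For each $\xi$ the indicator selects an initial interval, on which $f_i(\cdot,\xi)$ is nondecreasing. The integral is therefore at most
$$W_i\int_0^1\sup_{u\le u^*}\frac{|\{t\le u:m_i(t)>\xi\}|}{\max\{w,A_i(u)\}}\,d\xi\le\frac{W_i}n(2+\kappa\log x).$$
The last step is Lemma 3 after rescaling time by $n/w$, with $L=nu^*/w\in[1,x]$ for large $x$. Writing $\overline W=K^{-1}\sum_iW_i$, we conclude that, except with probability $O(e^{-2\ell})$,
$$\mathrm{P_F}\le\frac\nu n\,\overline W\,(2+\kappa\log x)+O(\alpha\log\log x).\tag{12}$$

*Step 3: concentration of $\overline W$.* Suppose first that the sample size is Poisson with mean $n$. Then $N_i$ is a Poisson process with mean function $A_i$, so $W_i$ is stochastically at most $\sup_{r\ge w}\Gamma_r/r$.

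The variable $W_i$ depends only on the sample points in $D\cap\{U^i\le u^*\}$. By the definition of $D$, no point lies in more than $\Delta$ of these sets. The restrictions of the Poisson sample to the cells generated by the sets are independent. Thus (P3), (P4) and Markov's inequality give
$$\Pr\big(\overline W>G(z/w)\big)\le e^{-(z-1)K/\Delta}.$$
Since $\ell^2\le\nu$, we have $K/\Delta=\nu/(10\ell')\ge\ell/20$. Taking $z=41$ makes the bound at most $e^{-2\ell}$.

Deleting sample points can only increase $\overline W$, and a Poisson variable with mean $n$ is at most $n$ with probability at least $1/2$. For exactly $n$ points, the probability is therefore at most $2e^{-2\ell}$.

Finally, $G(41/w)\to1$, $\nu/n\sim\alpha$, and the total failure probability is $O(e^{-2\ell})<\delta$. Inequality (12) now gives (7). ∎
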